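\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\gap}{\frac1T\sum_{t=1}^T\E\|\nabla f(\theta_t)\|^2}

\title{\bf A Short Analysis of Error Feedback in\\ Federated Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Federated learning (FL) saves communication by taking local steps and compressing the resulting updates. Li and Li (2022) showed that with error feedback, biased compression preserves the full-precision convergence rate and its linear speedup in the number of clients, whether the server runs SGD or AMSGrad. We give a short, self-contained proof. Every quantity is measured in one mean-square norm over the whole run. In this norm the compression error, the momentum and the client drift each satisfy an inequality $x\le\alpha x+y$ with $\alpha<1$, which replaces the usual round-by-round recursions. Our bounds allow larger learning rates and have explicit constants. The printed SGD bound omits a client-drift term, and we show that it is false without that term.

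\medskip
\noindent The argument also covers partial client participation, under one additional learning-rate condition. For long runs it removes the slow-down factor $\sqrt{n/m}$ of the original analysis, where $m$ of the $n$ clients are active per round.
\end{abstract}

\section{Introduction}

In federated learning \citep{mcmahan}, a server and $n$ clients cooperate to solve
\[
\min_{\theta\in\mathbb R^d} f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),
\]
where the smooth, possibly non-convex loss $f_i$ is accessible only to client $i$. A convergence proof for a communication-efficient method must control three effects:
\begin{itemize}
\item \textbf{Client drift:} each client takes $K$ steps on its own loss in each of $T$ rounds, so gradients are evaluated away from the global model.
\item \textbf{Delayed information:} with error feedback (EF), whatever the compressor discards is stored and sent later. Server momentum adds a second delay.
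\item \textbf{Partial participation:} a client may wait many rounds before it can release its stored error.
\end{itemize}

\noindent\textbf{FL with error feedback.} \citet{LL}, cited below as LL with the numbering of their arXiv version, analyze these effects for a scheme called Fed-EF. Their main result is the rate $\mathcal O(1/\sqrt{TKn})$ for its two variants, Fed-EF-SGD and Fed-EF-AMS (LL Theorems 2 and 3, and Corollary 1). The proof uses eight intermediate lemmas, including a drift bound imported from \citet{reddi21}, and four auxiliary sequences for the adaptive variant.

\medskip
\noindent\textbf{Our contributions.} We average over rounds before estimating anything. Let $|X|$ be the root mean square of a random sequence over the run. The average stored error $\bar e$ starts at zero, so its norm is at most that of its forward shift $\bar e^+$. If $\bar\Delta$ is the average local update and $q<1$ the compression parameter, then
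\[
|\bar e^+|\le q|\bar e+\bar\Delta|\le q|\bar e^+|+q|\bar\Delta|,
\qquad\text{so}\qquad |\bar e|\le\frac q{1-q}|\bar\Delta|.
\]
For Fed-EF-SGD this is the entire analysis of compression.
\begin{itemize}
\item We prove the main result for both variants from two lemmas of a few lines each, with one virtual sequence per variant. The step above also bounds momentum and client drift. No second-moment recursion is unrolled, no parameter in Young's inequality is tuned, and no convergence lemma is imported.
\item The SGD bound has $\frac{1+q}{1-q}$ in place of a constant of order $(1-q)^{-2}$, both in the learning-rate condition and in the variance term. It also restores a drift term that is lost in the original proof and cannot be omitted.
\item Under partial participation, we obtain the full-precision rate once $T$ is of order $Kn^2/m$.
\end{itemize}

\section{Background and Related Work}

\noindent\textbf{Error feedback.} EF originates with \citet{seide}. Its analysis by virtual iterates \citep{mania} is due to \citet{stich18} and \citet{karimireddy}, and \citet{basu} combined it with local steps. The simplest related treatment we know is that of \citet{SK}, who handle single-worker EF and homogeneous local SGD separately and already allow learning rates of order $1-q$. We keep their virtual iterate, and our descent lemma is an averaged form of their one-step estimate. What we replace is the recursive estimation of the errors. More recently, \citet{redie} analyzed a generalization of Fed-EF-SGD through drift, second-moment and residual recursions. They do not need Assumption~\ref{a:disc} below, but for standard EF their theorem requires $q^2<1/2$, and they retain a slow-down under partial participation. The ratio $\frac{1-q}{1+q}$ also appears in the optimal step sizes of \citet{berg} for strongly convex problems.

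\medskip
\noindent\textbf{Local steps and adaptive methods.} We cancel the second-order term of the descent inequality by polarization, as is customary for local SGD; see, e.g., \citet{yang}. AMSGrad \citep{reddi18} was combined with EF by \citet{LKL} and, with local steps, by \citet{wang}. From this literature we borrow the momentum shift of the iterate \citep{ghadimi} and the telescoping of monotone preconditioners \citep{zhou,chen}. We merge momentum and compression error into one buffer, so no moving averages of errors or of uncompressed updates are needed.

\medskip
\noindent\textbf{Small-gain arguments.} Bounding a whole trajectory by a fraction of its own norm is the small-gain principle of control theory \citep{zames}. \citet{nedic} used it, with weighted supremum norms, for decentralized strongly convex optimization. We apply its most elementary case in a mean-square norm.

\section{Fed-EF: Setting and Algorithm}

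\subsection{Biased Compression Operators}

We write $\|\cdot\|$ for the Euclidean norm. A bar denotes the average over all $n$ clients.

\begin{definition}[$q_\C$-deviate compressor]\label{d:comp}
A map $\C:\mathbb R^d\to\mathbb R^d$ is $q_\C$-deviate, with $0\le q_\C<1$, if $\|\C(x)-x\|\le q_\C\|x\|$ for all $x$.
\end{definition}

\noindent TopK and the scaled sign are examples. We fix such a compressor throughout.

\subsection{Fed-EF Algorithm}

Fix $\theta_1$ and learning rates $\eta,\eta_l>0$, and set $e_{1,i}=0$. In round $t$, client $i$ starts from $\theta_{t,i}^{(1)}=\theta_t$ and takes the stochastic gradient steps $\theta_{t,i}^{(k+1)}=\theta_{t,i}^{(k)}-\eta_lg_{t,i}^{(k)}$ for $k=1,\dots,K$. It then computes
\[
\Delta_{t,i}=\eta_l\sum_{k=1}^Kg_{t,i}^{(k)},\qquad
D_{t,i}=\C(\Delta_{t,i}+e_{t,i}),\qquad
e_{t+1,i}=e_{t,i}+\Delta_{t,i}-D_{t,i},
\]
and sends $D_{t,i}$ to the server.\footnote{This is the sign of $\Delta_{t,i}$ used in the proofs of LL. Their pseudocode has the opposite sign, which would give ascent.} \textbf{Fed-EF-SGD} sets $\theta_{t+1}=\theta_t-\eta\bar D_t$. \textbf{Fed-EF-AMS} has parameters $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$, starts from $m_0=v_0=\hat v_0=0$, and updates coordinatewise:
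\begin{gather*}
m_t=\beta_1m_{t-1}+(1-\beta_1)\bar D_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)\bar D_t^2,\\
\hat v_t=\max(v_t,\hat v_{t-1}),\qquad
\theta_{t+1}=\theta_t-\eta\,m_t/\sqrt{\hat v_t+\epsilon}.
\end{gather*}

\section{Theoretical Results}

We work under the assumptions of LL.

\begin{assumption}[Smoothness]\label{a:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $F:=f(\theta_1)-\inf f$ is finite.
\end{assumption}

\begin{assumption}[Bounded variance]\label{a:var}
Each noise $\xi_{t,i}^{(k)}=g_{t,i}^{(k)}-\nabla f_i(\theta_{t,i}^{(k)})$ has mean zero given everything drawn before it, and $\E\|\xi_{t,i}^{(k)}\|^2\le\sigma^2$. Moreover, $\frac1n\sum_i\|\nabla f_i(\theta_t)-\nabla f(\theta_t)\|^2\le\sigma_g^2$ for all $t$.
\end{assumption}

\begin{assumption}[Compression discrepancy]\label{a:disc}
For some $0\le q_{\mathcal A}<1$ and all $t\le T$,
\[
\E\Big\|\bar\Delta_t+\bar e_t-\frac1n\sum_{i=1}^n\C(\Delta_{t,i}+e_{t,i})\Big\|^2\le q_{\mathcal A}^2\,\E\|\bar\Delta_t+\bar e_t\|^2.
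\]
\end{assumption}

In Assumption~\ref{a:var} the draws are ordered lexicographically by $(t,k,i)$. This includes the independent noises used by LL. From now on,
\[
q:=\max\{q_\C,q_{\mathcal A}\},\qquad \lambda:=\eta_lKL.
\]
The proofs are in Appendix~\ref{s:proofs}.

\subsection{Convergence of Fed-EF: Linear Speedup}

\begin{Theorem}[Fed-EF-SGD]\label{t:sgd}
Let $\gamma=\eta\eta_lK$ and $\kappa=\frac{1+q}{1-q}$. Under Assumptions~\ref{a:smooth}--\ref{a:disc}, if $\lambda\le\frac14$ and $\gamma L\kappa\le\frac12$, then
\[
\gap\le\frac{3F}{\eta\eta_lTK}+\frac{3\eta\eta_l\kappa L}{n}\sigma^2+11\eta_l^2KL^2(\sigma^2+K\sigma_g^2).
\]
\end{Theorem}

As in LL, the adaptive variant needs one more assumption.

\begin{assumption}[Bounded gradients]\label{a:grad}
Almost surely, $\|g_{t,i}^{(k)}\|\le G$ for all $t,i,k$.
\end{assumption}

\begin{Theorem}[Fed-EF-AMS]\label{t:ams}
Let $\gamma=\eta\eta_lK/\sqrt\epsilon$ and $\kappa=\frac{1+q}{1-q}+\frac{2\beta_1}{1-\beta_1}$. Under Assumptions~\ref{a:smooth}--\ref{a:grad}, if $\lambda\le\frac14$, $\gamma L\kappa\le\frac14$ and $\frac{1+q}{1-q}\eta_lKG\le\frac12\sqrt\epsilon$, then
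\[
\gap\le\frac{4\sqrt\epsilon F}{\eta\eta_lTK}+\frac{6\eta\eta_l\kappa L}{n\sqrt\epsilon}\sigma^2+16\eta_l^2KL^2(\sigma^2+K\sigma_g^2)+(1+\gamma L\kappa^2)\frac{\kappa G^2d}{T}.
\]
\end{Theorem}

Substituting the learning rates of LL gives the following, where constants may depend on $L,q,\beta_1,\epsilon$.

\begin{Corollary}[Linear speedup]
Let $\eta_l=\Theta(\frac1{K\sqrt T})$ and $\eta=\Theta(\sqrt{Kn})$. Under the conditions of the respective theorem, both variants satisfy
\[
\gap=\mathcal O\Big(\frac{F+\sigma^2}{\sqrt{TKn}}+\frac{\sigma^2+K\sigma_g^2}{TK}\Big),
\]
with an additional $\mathcal O(G^2d/T)$ for Fed-EF-AMS. For fixed problem constants, the conditions hold once $T$ is a large enough multiple of $Kn$, and the rate is then $\mathcal O(1/\sqrt{TKn})$.
\end{Corollary}

\noindent\textbf{Comparison with prior results.} Both theorems allow every learning rate allowed by LL; Appendix~\ref{s:compare} checks the constants. Theorem~\ref{t:ams} implies LL Theorem 3 as printed, for $\epsilon\le1$ as assumed in its proof. Theorem~\ref{t:sgd} gives LL Theorem 2 with one necessary correction. With $C_1=2+4q^2/(1-q^2)^2\ge\kappa$, the printed bound is, up to absolute constants,
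\begin{equation}\label{e:printed}
\frac{F}{\eta\eta_lTK}+\frac{\eta\eta_lC_1L}{n}\sigma^2+(\gamma LC_1)\,\eta_l^2KL^2(\sigma^2+K\sigma_g^2).
\end{equation}
Theorem~\ref{t:sgd} implies \eqref{e:printed} whenever $\gamma LC_1$ is bounded below by an absolute constant, for instance at the largest $\eta$ that LL allow. For small $\eta$, \eqref{e:printed} is false, because a small server step does not remove client drift. The original proof derives the drift term without the factor $\gamma LC_1$ and then omits it when summing over rounds. Appendix~\ref{s:csgd} gives a counterexample, which also shows that our term $\eta_l^2K^2L^2\sigma_g^2$ cannot be improved in general.

\subsection{Fed-EF Under Partial Client Participation}

Let $n\ge2$. In round $t$, a uniformly random set $\mathcal M_t$ of $m$ clients is drawn, independently of the past and of that round's gradients. The server averages $D_{t,i}$ over $\mathcal M_t$, and the other clients keep their errors. As in the proof of LL Theorem 4, $\Delta_{t,i}$ for an inactive client is the update it would have computed, and Assumption~\ref{a:disc} refers to all $n$ clients.

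\begin{Theorem}[Fed-EF-SGD, partial participation]\label{t:pp}
Let $\gamma=\eta\eta_lK$, $p=\frac mn$, $\nu=\frac{n-m}{m(n-1)}$, and
\[
\tau=\frac{\gamma Lq}{p(1-q)},\qquad a=\gamma L+4\tau^2,\qquad b=\nu\Big(\gamma L+\frac{16p\tau^2}{1-q}\Big).
\]
Under Assumptions~\ref{a:smooth}--\ref{a:disc}, if $\lambda\le\frac14$, $a\le\frac38$ and $b\le\frac1{16}$, then
\[
\gap\le\frac{4F}{\gamma T}+\frac{4a\sigma^2}{Kn}+16(\lambda^2+b)\Big(\frac{\sigma^2}K+\sigma_g^2\Big).
\]
If $\eta_l=\Theta(\frac1{K\sqrt T})$, $\eta=\Theta(\sqrt{Km})$ and $T$ is at least a large enough multiple of $Kn^2/m$, the conditions hold and the bound is $\mathcal O\big((F+\sigma^2+K\sigma_g^2)/\sqrt{TKm}\big)$.
\end{Theorem}

\noindent\textbf{Effect of stale errors.} The last rate is the full-precision rate of \citet{yang}, and is smaller than that of LL Theorem 4 by the factor $\sqrt{n/m}$. In our bound, staleness only lengthens the initial phase. Theorem~\ref{t:pp} also yields the general inequality of LL Theorem 4, provided $\tau\le\frac16$ is added to its hypotheses. Without a further hypothesis, that inequality does not hold with an absolute constant (Appendix~\ref{s:cpp}).

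\section{Conclusion}

Measured over the whole run, compression error, momentum and client drift are each controlled by the triangle inequality. For Fed-EF-SGD, compression then enters the descent inequality only by multiplying $L$ by $\frac{1+q}{1-q}$. We do not know whether the threshold $Kn^2/m$ in Theorem~\ref{t:pp} is optimal.

\appendix

\section{Proof of Convergence Results}\label{s:proofs}

The proofs share two lemmas, which are stated and proved in Section~\ref{s:lemmas}. Throughout, $\E_t$ is the expectation given everything before round $t$, and
\[
c=\frac q{1-q},\qquad s=\sigma_g+\frac\sigma{\sqrt K},\qquad\text{so that}\qquad s^2\le\frac2K(\sigma^2+K\sigma_g^2).
\]

\noindent\textbf{The norm.} For families $X=(X_{t,i})$ and $Y=(Y_{t,i})$ of random vectors, put
\[
\ip XY=\frac1{Tn}\sum_{t=1}^T\sum_{i=1}^n\E\langle X_{t,i},Y_{t,i}\rangle,\qquad |X|=\ip XX^{1/2}.
\]
A sequence with no client index is regarded as constant in $i$; by convexity, $|\bar X|\le|X|$. All norms below are finite, since the noises are square integrable and $\nabla f_i$ and $\C$ grow at most linearly. Let $X^+_t=X_{t+1}$. If $X_1=0$, then $|X|\le|X^+|$. Hence, for $0\le\alpha<1$,
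\begin{equation}\label{e:gain}
X_1=0\ \text{ and }\ |X^+|\le\alpha|X|+B\qquad\Longrightarrow\qquad|X|\le|X^+|\le\frac B{1-\alpha}.
\end{equation}

\noindent\textbf{The updates.} Let $\nabla_t=\nabla f(\theta_t)$, so that the quantity to be bounded is $|\nabla|^2$. Put
\[
u_{t,i}=\frac{\Delta_{t,i}}{\eta_lK},\qquad
h_t=\frac1{Kn}\sum_{i,k}\nabla f_i(\theta_{t,i}^{(k)}),\qquad
\xi_t=\frac1{Kn}\sum_{i,k}\xi_{t,i}^{(k)}.
\]
The noises are martingale differences, hence orthogonal, so
\begin{equation}\label{e:noise}
\bar u=h+\xi,\qquad\E_t\xi_t=0,\qquad|\xi|^2\le\frac{\sigma^2}{Kn}.
\end{equation}

\subsection{Proof of Theorem~\ref{t:sgd}: Fed-EF-SGD}

\begin{proof}
Assumption~\ref{a:disc} gives $|\bar e^+|\le q|\bar e|+q|\bar\Delta|$. By \eqref{e:gain},
\begin{equation}\label{e:err}
|\bar e|\le|\bar e^+|\le c|\bar\Delta|.
\end{equation}
Let $r_t=\bar e_t/(\eta_lK)$, so that $|r|\le c|\bar u|$. Since $\bar D_t+\bar e_{t+1}=\bar\Delta_t+\bar e_t$, the points $x_t=\theta_t-\gamma r_t$ satisfy $x_{t+1}=x_t-\gamma\bar u_t$. Apply Lemma~\ref{l:descent} with $w=y=\bar u$. Using $1+2c=\kappa$ and \eqref{e:noise}, we get
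\[
|\nabla|^2+|h|^2-|h-\nabla|^2=2\ip\nabla{\bar u}
\le\frac{2F}{\gamma T}+\gamma L\kappa|\bar u|^2
\le\frac{2F}{\gamma T}+2\gamma L\kappa\Big(|h|^2+\frac{\sigma^2}{Kn}\Big).
\]
As $2\gamma L\kappa\le1$, the terms in $|h|^2$ can be dropped. Lemma~\ref{l:drift} then gives
\[
|\nabla|^2\le\frac{2F}{\gamma T}+\frac{2\gamma L\kappa\sigma^2}{Kn}+4\lambda^2\big(|\nabla|^2+s^2\big).
\]
Since $4\lambda^2\le\frac14$, the theorem follows by rearranging.
\end{proof}

\subsection{Proof of Theorem~\ref{t:ams}: Fed-EF-AMS}

\begin{proof}
Write $\beta=\beta_1$ and $\rho=c+\frac\beta{1-\beta}$, so that $\kappa=1+2\rho$.

\medskip
\noindent\textbf{One buffer.} Let $R_t=\bar e_t+\frac\beta{1-\beta}m_{t-1}$, so $R_1=0$. Because $\bar D_t=m_t+\frac\beta{1-\beta}(m_t-m_{t-1})$,
\begin{equation}\label{e:balance}
R_{t+1}=R_t+\bar\Delta_t-m_t.
\end{equation}
Adding $\beta$ times \eqref{e:balance} to $(1-\beta)R_{t+1}=(1-\beta)\bar e_{t+1}+\beta m_t$ eliminates $m_t$:
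\begin{equation}\label{e:buffer}
R_{t+1}=\beta(R_t+\bar\Delta_t)+(1-\beta)\bar e_{t+1}.
\end{equation}
The bound \eqref{e:err} does not depend on the server rule, so \eqref{e:gain} gives $|R|\le\rho|\bar\Delta|$.

We also need pointwise bounds. We have $\|\Delta_{t,i}\|\le H:=\eta_lKG$. By induction, Definition~\ref{d:comp} gives $\|e_{t,i}\|\le cH$, and then \eqref{e:buffer} gives $\|R_t\|\le\rho H$. In particular $\|\bar D_t\|\le(1+2c)H\le\sqrt\epsilon/2$, so every coordinate of $\hat v_t$ is at most $\epsilon/4$. The matrices $P_t=\operatorname{diag}(1+\hat v_t/\epsilon)^{-1/2}$ therefore satisfy
\[
I=P_0\succeq P_1\succeq\dots\succeq P_T\succeq\tfrac34I.
\]

\noindent\textbf{Virtual iterates.} Let $r_t=P_{t-1}R_t/(\eta_lK)$, so that $|r|\le\rho|\bar u|$, and let $x_t=\theta_t-\gamma r_t$. The server step is $\theta_{t+1}=\theta_t-\eta P_tm_t/\sqrt\epsilon$. By \eqref{e:balance}, $x_{t+1}=x_t-\gamma y_t$, where
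\[
y_t=P_{t-1}\bar u_t-z_t,\qquad z_t=(P_{t-1}-P_t)\frac{R_t+\bar\Delta_t}{\eta_lK}.
\]
The last fraction has norm at most $\kappa G$. The operator norms of $P_{t-1}-P_t$ are at most $\frac14$, and their sum is at most $\operatorname{tr}(I-P_T)\le\frac d4$. Also $\|\nabla_t\|=\|\E_t\frac1n\sum_ig_{t,i}^{(1)}\|\le G$. Thus
\begin{equation}\label{e:z}
\ip\nabla z\le\frac{\kappa G^2d}{4T},\qquad|z|^2\le\frac{\kappa^2G^2d}{16T}.
\end{equation}

\noindent\textbf{Descent.} Apply Lemma~\ref{l:descent} with $w=y$. Since $|y|\le|\bar u|+|z|$ and $|r|\le\rho|\bar u|$,
\[
2\ip\nabla y\le\frac{2F}{\gamma T}+\gamma L\kappa\big(|\bar u|+|z|\big)^2
\le\frac{2F}{\gamma T}+3\gamma L\kappa\big(|h|^2+|\xi|^2+|z|^2\big).
\]
The matrix $P_{t-1}$ is determined before round $t$, so $\E\langle\nabla_t,P_{t-1}\xi_t\rangle=0$. Polarization in the inner product defined by $P_{t-1}$ gives
\[
2\ip\nabla y\ge\tfrac34|\nabla|^2+\tfrac34|h|^2-|h-\nabla|^2-2\ip\nabla z.
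\]
As $3\gamma L\kappa\le\frac34$, the terms in $|h|^2$ can again be dropped. Lemma~\ref{l:drift} and $4\lambda^2\le\frac14$ leave
\[
\tfrac12|\nabla|^2\le\frac{2F}{\gamma T}+3\gamma L\kappa\big(|\xi|^2+|z|^2\big)+4\lambda^2s^2+2\ip\nabla z.
\]
Inserting \eqref{e:noise} and \eqref{e:z} proves the theorem.
\end{proof}

\subsection{Intermediate Lemmas}\label{s:lemmas}

Both lemmas use only Assumptions~\ref{a:smooth} and~\ref{a:var}.

\begin{Lemma}[Descent]\label{l:descent}
Let $r_t$ be determined before round $t$, with $r_1=0$. Suppose that $x_t=\theta_t-\gamma r_t$ satisfies $x_{t+1}=x_t-\gamma y_t$. If $\E_tw_t=\E_ty_t$ for all $t$, then
\[
2\ip\nabla w\le\frac{2F}{\gamma T}+\gamma L\big(|y|^2+2|r||w|\big).
\]
\end{Lemma}

\begin{proof}
Smoothness gives $f(x_{t+1})\le f(x_t)-\gamma\langle\nabla f(x_t),y_t\rangle+\frac12\gamma^2L\|y_t\|^2$. Taking expectations and summing over $t$ yields
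\[
2\ip{\nabla f(x)}w=2\ip{\nabla f(x)}y\le\frac{2F}{\gamma T}+\gamma L|y|^2.
\]
Now use $|\nabla-\nabla f(x)|\le\gamma L|r|$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{Lemma}[Local steps]\label{l:drift}
If $\lambda\le\frac14$, then $|h-\nabla|^2\le4\lambda^2(|\nabla|^2+s^2)$ and $|u|^2\le4(|\nabla|^2+s^2)$.
\end{Lemma}

\begin{proof}
Let $U=\max_{k\le K}\big|\frac1K\sum_{j\le k}g^{(j)}\big|$ and $\delta_{t,i}^{(k)}=\nabla f_i(\theta_{t,i}^{(k)})-\nabla f_i(\theta_t)$. Since $\theta_t-\theta_{t,i}^{(k)}=\eta_l\sum_{j<k}g_{t,i}^{(j)}$, smoothness gives $|\delta^{(k)}|\le\lambda U$. Write $g_{t,i}^{(j)}=\nabla f_i(\theta_t)+\xi_{t,i}^{(j)}+\delta_{t,i}^{(j)}$. The triangle inequality and orthogonality of the noises give
\[
U\le\big(|\nabla|+\sigma_g\big)+\frac\sigma{\sqrt K}+\lambda U.
\]
Thus $U\le\frac43(|\nabla|+s)$ and $U^2\le4(|\nabla|^2+s^2)$. Finally, $|u|\le U$, and $h-\nabla=\frac1K\sum_k\bar\delta^{(k)}$ has norm at most $\lambda U$.
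\end{proof}

\subsection{Proof of Theorem~\ref{t:pp}: Partial Participation}

\begin{proof}
Recall that the average of fixed vectors $X_1,\dots,X_n$ over a uniform $m$-subset has mean $\bar X$ and variance $\frac\nu n\sum_i\|X_i-\bar X\|^2\le\frac\nu n\sum_i\|X_i\|^2$.

\medskip
\noindent\textbf{Stored errors.} Let $e'_{t,i}=e_{t,i}+\Delta_{t,i}-\C(e_{t,i}+\Delta_{t,i})$ be the error that client $i$ stores if it is selected. Then $|e|^2\le|e^+|^2=(1-p)|e|^2+p|e'|^2$. Hence $|e|\le|e'|\le q(|e'|+|\Delta|)$, which gives $|e'-e|\le2c|\Delta|$.

Next, $\bar e_{t+1}-\bar e_t$ is $p$ times the average of $e'_{t,i}-e_{t,i}$ over $\mathcal M_t$. Therefore
\[
|\bar e|^2\le|\bar e^+|^2\le|(1-p)\bar e+p\bar e'|^2+p^2\nu|e'-e|^2
\le(1-p)|\bar e|^2+p|\bar e'|^2+4p^2\nu c^2|\Delta|^2.
\]
By Assumption~\ref{a:disc} and convexity, $|\bar e'|^2\le|q\bar e+(1-q)c\bar\Delta|^2\le q|\bar e|^2+(1-q)c^2|\bar\Delta|^2$. Substitute this and solve for $|\bar e|^2$. For $r_t=\bar e_t/(p\eta_lK)$, the result is
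\begin{equation}\label{e:stale}
\gamma^2L^2|r|^2\le\tau^2\Big(|\bar u|^2+\frac{4p\nu}{1-q}|u|^2\Big).
\end{equation}

\noindent\textbf{Descent.} The points $x_t=\theta_t-\gamma r_t$ satisfy $x_{t+1}=x_t-\gamma y_t$ with $y_t=\frac1m\sum_{i\in\mathcal M_t}u_{t,i}$. Here $\E_ty_t=\E_th_t$ and $|y|^2\le|\bar u|^2+\nu|u|^2$. Apply Lemma~\ref{l:descent} with $w=h$. By $2\gamma L|r||h|\le\frac14|h|^2+4\gamma^2L^2|r|^2$ and \eqref{e:stale},
\[
|\nabla|^2+\tfrac34|h|^2\le\frac{2F}{\gamma T}+a|\bar u|^2+b|u|^2+|h-\nabla|^2.
\]
By \eqref{e:noise}, $a|\bar u|^2\le\frac34|h|^2+2a\sigma^2/(Kn)$. By Lemma~\ref{l:drift}, the last two terms total at most $4(\lambda^2+b)(|\nabla|^2+s^2)$. Since $4(\lambda^2+b)\le\frac12$, rearranging proves the bound.

For the stated learning rates, $\gamma=\Theta(\sqrt{Km/T})$, and the condition on $T$ makes $\gamma/p$ and $\lambda$ small. The hypotheses then hold, and $p\tau^2=\mathcal O(\gamma)$. As $\nu\le1/m$, each of $a/n$, $b$ and $\lambda^2$ is $\mathcal O(\gamma/m)$, which gives the rate.
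\end{proof}

\section{Relation to the Original Statements}\label{s:compare}

This appendix is not used in the proofs. We read the symbol $\lesssim$ in LL as hiding an absolute constant. In each subsection, $\gamma$ and $\kappa$ are as in our corresponding theorem. Note that $c\le2q/(1-q^2)$.

\subsection{Fed-EF-SGD}\label{s:csgd}

LL Theorem 2 assumes $\lambda\le\frac18$ and $\gamma L(C_1+1)\le\frac12$. Since $\kappa=1+2c\le2+c^2\le C_1$, Theorem~\ref{t:sgd} applies, and its first two terms are at most three times those of \eqref{e:printed}.

\medskip
\noindent\textbf{The drift term is necessary.} Take $d=1$, $n=K=2$, exact gradients and no compression. Let $f_1(\theta)=\theta^2+\theta$ and $f_2(\theta)=-\theta$, so that $f(\theta)=\theta^2/2$ and $L=2$. Fix $\eta_l\le\frac1{32}$. Two local steps give
\[
\bar\Delta_t=\eta_l\big[(1-\eta_l)(2\theta_t+1)-1\big].
\]
Started at $\theta_1=\frac{\eta_l}{2(1-\eta_l)}$, the algorithm never moves. The assumptions hold with $\sigma_g=2$ and any $\sigma>0$. For all $\eta$ and $T$,
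\[
\gap=\theta_1^2\ge\frac{\eta_l^2}4=\frac{\lambda^2\sigma_g^2}{256}.
\]
But $\eta=T^{-1/2}$ is admissible in LL Theorem 2, and it makes \eqref{e:printed} tend to zero as $T\to\infty$.

\subsection{Fed-EF-AMS}

Let $C=\frac{\beta_1}{1-\beta_1}+\frac{2q}{1-q^2}$, so that $\kappa\le1+2C\le2+C^2$. The hypotheses of LL Theorem 3 include
\[
\lambda\le\frac18,\qquad
\gamma L\le\frac1{128\max\{1,2C^2\}},\qquad
\eta_lKG\le\frac{(1-q^2)\sqrt\epsilon}{4(1+q^2)^{3/2}}.
\]
The second gives $\gamma L\kappa\le\gamma L\kappa^2\le\gamma L(2+8C^2)<\frac14$. The third gives our condition on $G$, because $(1+q)^2\le2(1+q^2)$. So Theorem~\ref{t:ams} applies, and its bound is at most an absolute constant times
\[
\sqrt\epsilon\,\Big[\frac F{\eta\eta_lTK}+\frac{\eta\eta_lL(6+4C^2)}{n\epsilon}\sigma^2+\frac{5\eta_l^2KL^2}{2\sqrt\epsilon}(\sigma^2+6K\sigma_g^2)+\frac{(C+1)G^2d}{T\sqrt\epsilon}\Big].
\]
Each term in the bracket occurs in the printed bound, whose other terms are non-negative. For $\epsilon\le1$ the printed bound follows.

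\subsection{Partial Participation}\label{s:cpp}

Let $C=q^2/(1-q^2)^3$. LL Theorem 4 assumes
\begin{equation}\label{e:ppcond}
\lambda\le\frac16,\qquad
\gamma L\le\min\Big\{\frac14,\ \frac1{96\nu},\ \frac1{32C},\ \frac{m^2}{53760(n-m)C}\Big\}.
\end{equation}
Using $\gamma L\le\frac14$, $c^2/(1-q)\le8C$ and $\nu/p\le2(n-m)/m^2$, we find
\[
a\le\gamma L\Big(1+\frac{8Cn^2}{m^2}\Big),\qquad
b\le\gamma L\Big(\nu+\frac{64C(n-m)}{m^2}\Big)<\frac1{16}.
\]
If also $\tau\le\frac16$, then $a\le\frac14+\frac19<\frac38$, and Theorem~\ref{t:pp} gives an absolute constant times
\[
\frac F{\gamma T}+\gamma L\Big(\frac1m+\frac{Cn}{m^2}\Big)\frac{\sigma^2}K+\gamma L\nu\sigma_g^2
+\Big(\lambda^2+\frac{\gamma LC(n-m)}{m^2}\Big)\Big(\frac{\sigma^2}K+\sigma_g^2\Big).
\]
Up to constants, each of these terms occurs in the printed bound. For the learning rates chosen in LL Theorem 4 we have $\tau=\mathcal O(\sqrt{Kn/T})$, so the extra condition holds once $T$ is a large enough multiple of $Kn$.

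\medskip
\noindent\textbf{Condition \eqref{e:ppcond} alone does not suffice.} Take $d=K=1$, $f_i(\theta)=\theta^2/2$, $\theta_1=1$, exact gradients and $\C(x)=(1-q)x$. Let $n=m^2$, $\eta_l=\frac16$ and $\gamma=\min\{\frac1{96},\frac1{53760C}\}$. For every $m\ge2$, \eqref{e:ppcond} and the assumptions hold, with $\sigma_g=0$ and $\sigma$ arbitrarily small. The printed bound with constant $A$ would give $\gamma\sum_{t\le T}\E\theta_t^2\le A/2$ for all $m$ and $T$. The means $\mu_t=\E\theta_t$ and $\zeta_t=\E\bar e_t/\eta_l$ satisfy
\[
\mu_{t+1}=\mu_t-\gamma(1-q)(\mu_t+\zeta_t),\qquad
\zeta_{t+1}=(1-p)\zeta_t+pq(\mu_t+\zeta_t),
\]
with $\mu_1=1$ and $\zeta_1=0$. As $m\to\infty$ we have $p\to0$, so $\mu_t\to(1-\gamma(1-q))^{t-1}$ for each $t$. Using $\E\theta_t^2\ge\mu_t^2$ and then letting $T\to\infty$ gives $A\ge1/(1-q)$. Hence no constant independent of $q$ is possible. The example does not rule out a constant that depends on $q$.

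\end{document}
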